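# Smallest samples with a given one-sided relative deviation, and the best constant in the ε-net theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge2$. Let $N$ be the least number such that every class of events of Vapnik–Chervonenkis dimension at most $d$, in a finite probability space, admits a sample of size at most $N$ in which each event $A$ of the class with $P(A)\ge p$ has frequency greater than $(1-\eta)P(A)$. It is shown that
$$N=\frac{\ln(\eta^2/p^{d-1})+O(\ln\ln\frac1p)}{p\,\big(\eta+(1-\eta)\ln(1-\eta)\big)}$$
as $p\to0$, uniformly over $p\ln^6\frac1p\le\eta^2\le1$. In particular, the best constant factor in the ε-net theorem is $d-1$. This closes the gap left by Komlós, Pach and Woeginger in 1992.

## 1. Summary and discussion

Let $P$ be a probability measure on a finite set, and let $\mathcal A$ be a class of subsets of that set. For $p,\eta\in(0,1]$, call a probability measure $Q$ *adequate* if
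$$Q(A)>(1-\eta)P(A)\quad\text{for all }A\in\mathcal A\text{ with }P(A)\ge p.$$
A sample $x_1,\dots,x_n$, not necessarily random, is adequate if its empirical measure $P_n$ is. Let $N_d(p,\eta)$ be the least $N$ such that an adequate sample of size at most $N$ exists whenever $\mathcal A$ has Vapnik–Chervonenkis (VC) dimension at most $d$. Put
$$\ell:=\ln\frac1p,\qquad L:=\ln\frac{\eta^2}{p^{d-1}},\qquad \varphi(\eta):=\eta+(1-\eta)\ln(1-\eta),\qquad\varphi(1):=1.$$

**Theorem 1.** *For each $d\ge2$ there is a constant $C$ such that the following holds for all $p\le1/C$.*

*(i) If $p^{d-1}\le\eta^2\le1$, then*
$$N_d(p,\eta)\le\frac{L+C\ln\ell}{p\,\varphi(\eta)}.\tag{1}$$

*(ii) If $p\ell^6\le\eta^2\le1$, then*
$$N_d(p,\eta)\ge\frac{L-C\ln\ell}{p\,\varphi(\eta)}.\tag{2}$$
*This lower bound remains true if the sample points may be given arbitrary nonnegative weights with sum $1$.*

For $\eta=1$, an adequate sample is a *$p$-net*: it meets every member of $\mathcal A$ of probability at least $p$. In this case the remainder can be located more precisely, which shows that its order $\ln\ell$ in Theorem 1 cannot be reduced.

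**Proposition 2.** *For each $d\ge2$ there is a constant $C$ such that for all $p\le1/C$*
$$(d-1)\ln\ell-C\ln\ln\ell\;\le\; p\,N_d(p,1)-(d-1)\ell\;\le\; d\ln\ell+C.$$

Both results are proved in Section 2. The proof of Proposition 2 does not rely on Theorem 1, so there are two proofs of the relation
$$N_d(p,1)\sim(d-1)\,\frac1p\ln\frac1p\qquad(p\to0).\tag{3}$$

The problem comes from the main application of the lower bound $1/4$ on the probability that a binomial variable exceeds its mean, due to Greenberg and Mohri [8] and sharpened by Pinelis [17]. That bound is needed in the proof of the relative deviation inequality [2, 6, 20]: for an iid sample from $P$,
$$\Pr\Big(P(A)-P_n(A)>\varepsilon\sqrt{P(A)}\ \text{ for some }A\in\mathcal A\Big)\le4S(2n)\,e^{-n\varepsilon^2/4}.\tag{4}$$
Here $S(m)$ is the largest number of traces of $\mathcal A$ on $m$ points, and $S(m)\le(m+1)^d$ by Sauer's lemma. Recent versions of (4) are given in [13, 18]. With $\varepsilon$ just below $\eta\sqrt p$, inequality (4) gives a sample size that is sufficient for adequacy. Theorem 1 gives the size that is actually needed.

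Previously, the bound $N_d(p,\eta)=O(d\ell/(p\eta^2))$ was known from the work of Li, Long and Srinivasan [15]; see also [9]. Smaller samples were obtained by discrepancy methods in [7, 9], for special classes or small $\eta$, with unspecified constant factors. For nets, introduced by Haussler and Welzl [11], Komlós, Pach and Woeginger [12] proved that
$$d-2+\frac2{d+2}\le\liminf_{p\to0}\frac{pN_d(p,1)}{\ell}\le\limsup_{p\to0}\frac{pN_d(p,1)}{\ell}\le d.\tag{5}$$
I am not aware of a later determination of this constant. Theorem 1 goes beyond these results in two respects.

1. The limit in (5) exists, and it equals neither end of the interval.
2. The dependence on $\eta$ is found as well, and it enters the logarithm. For instance, if $\eta=p^a$ with a fixed $a\in(0,\frac12)$, then
$$N_d(p,\eta)\sim\frac{2(d-1-2a)\,\ell}{p\eta^2}.$$

No improvement of (4) could yield (1) directly. As shown at the end of the proof of Theorem 1, under the conditions of part (ii) an iid sample can fail with probability tending to $1$ at sizes up to $(d\ell-C\ln\ell)/(p\varphi(\eta))$. Informally, an iid sample of size $n$ must account for about $p^{-d}$ essentially different events, while the best sample divides this number by $n$. Such a division is familiar from Spencer's theorem [19]. Here it is obtained together with the exact large deviation rate.

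Relation (3) can also be stated for hypergraphs. Normalizing an optimal fractional transversal to a probability measure shows that, in VC dimension at most $d$, the transversal number $\tau$ and its fractional version $\tau^*$ satisfy
$$\tau\le(d-1+o(1))\,\tau^*\ln\tau^*\qquad(\tau^*\to\infty).$$
The examples constructed below show that the factor $d-1$ is the best possible.

Several earlier ideas are used. Lemma 3 below is a deterministic relative of Bansal's rounding theorem [3], and its proof uses an eigenvalue count in the spirit of Levy, Ramadas and Rothvoss [14]. Repairing a random sample in a second stage, as in the proof of Proposition 2, goes back to [4, 5]. The lower bounds use a random class and a union bound over samples, as in [12], but the random sets are taken inside the blocks of a Reed–Solomon design. Alon [1] similarly used random subsets of the lines of a projective plane.

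The range in part (i) is the natural one. If $\eta^2=o(p^{d-1})$, then Matoušek's discrepancy bound [16] gives samples of size $O((p\eta)^{-2d/(d+1)})=o(1/(p\eta^2))$. For $d=2$, Theorem 1 is sharp in this whole range, since (2) is trivial when $p\le\eta^2<p\ell^6$. For $d\ge3$ and $\eta^2<p\ell^6$, only the upper bound is proved here. No claim is made about the optimal size of two-sided approximations.

## 2. Proofs

Throughout, $d\ge2$ is fixed and $p$ is small enough in terms of $d$. The letters $c$ and $C$ denote positive constants depending only on $d$, which may change from line to line. For a vector $y$ and an index set $B$, write $y(B):=\sum_{i\in B}y_i$.

The expansion $\varphi(\eta)=\sum_{j\ge2}\eta^j/(j(j-1))$ gives $\eta^2/2\le\varphi(\eta)\le\eta^2$. For $\varepsilon\in(0,1)$ it also gives
$$\varphi(\eta)-\varphi((1-\varepsilon)\eta)\le\eta^2\big(1-\varphi(1-\varepsilon)\big)\le2\varphi(\eta)\,\varepsilon\ln\frac e\varepsilon.\tag{6}$$

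The upper bound rests on the following lemma. It says that a vector can be rounded without violating any constraint, except that some coordinates stay fractional. Their number is controlled by the sum of the Chernoff bounds for the constraints, each raised to a power close to $1$.

**Lemma 3.** *Take finitely many pairs $(a_j,b_j)\in\mathbb R^V\times\mathbb R$, and let*
$$Z_j(y):=e^{-b_j}\prod_{i=1}^V\big(1-y_i+y_ie^{a_{ji}}\big),\qquad y\in[0,1]^V.$$
*Let $\alpha\in(0,1)$, and let $x\in[0,1]^V$ satisfy $Z_j(x)\le1$ for all $j$. Then there is $y\in[0,1]^V$ such that $\sum_iy_i=\sum_ix_i$, $\ a_j\cdot y\le b_j$ for all $j$, and the number of non-integer coordinates of $y$ is at most*
$$\frac{2+\sum_jZ_j(x)^\alpha}{1-\alpha}.$$

*Proof.* Put $\Psi:=\sum_jZ_j^\alpha$. Let $y$ minimize $\Psi(y)-|y|^2/V$ over the compact set
$$K:=\Big\{y\in[0,1]^V:\ \sum_iy_i=\sum_ix_i,\ \ Z_j(y)\le1\text{ for all }j\Big\},$$
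which contains $x$. By Jensen's inequality, $a_j\cdot y-b_j\le\ln Z_j(y)\le0$. The number $r$ of indices $j$ with $Z_j(y)=1$ satisfies $r\le\Psi(y)\le\Psi(x)+1$.

Let $F$ be the set of non-integer coordinates of $y$, and let $m:=|F|$. Let $c_j\in\mathbb R^F$ be the gradient of $\ln Z_j$ at $y$ in these coordinates. Consider the subspace
$$W:=\Big\{v\in\mathbb R^F:\ \sum_iv_i=0,\ \ c_j\cdot v=0\text{ whenever }Z_j(y)=1\Big\}.$$
Its dimension is at least $m-r-1$. Each $\ln Z_j$ is concave, so $y+sv\in K$ for $v\in W$ and all small $|s|$.

The second derivative of $\ln Z_j$ at $y$ in direction $v$ is $-\sum_ic_{ji}^2v_i^2$. Put
$$G:=\sum_jZ_j(y)^\alpha c_jc_j^{\mathsf T},\qquad \Delta:=\operatorname{diag}G+\frac2{\alpha V}\,I.$$
The second-order condition for a minimum then reads $\alpha\,v^{\mathsf T}Gv\ge v^{\mathsf T}\Delta v$ for all $v\in W$. Hence the positive semidefinite matrix $\Delta^{-1/2}G\Delta^{-1/2}$ has at least $\dim W$ eigenvalues that are $\ge1/\alpha$. Its trace is at most $m$. Therefore $m-r-1\le\alpha m$, which gives the claim. ∎

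*Proof of Theorem 1(i).* We may assume that $P(A)\ge p$ for all $A\in\mathcal A$ and that $\mathcal A\ne\emptyset$. Let
$$\gamma:=\ell^{-2},\qquad u:=L+(12d+9)\ln\ell,\qquad \nu:=\frac u{p\varphi(\eta)},\qquad t:=\gamma\eta\nu p.$$
Then $1\le u\le d\ell$, so that
$$\frac1{p\eta^2}\le\nu\le\frac{2d\ell}{p\eta^2},\qquad t\ge\frac\gamma\eta.\tag{7}$$

*Step 1: reduction to a small ground set.* Let $V:=\lceil\ell^6/(p\eta^2)\rceil$. Since $\eta^2\ge p^{d-1}$, we have $S(2V)\le e^{C\ell}$. Apply (4) with $n=V$ and $\varepsilon=\gamma\eta\sqrt p$, for which $V\varepsilon^2\ge\ell^2$. This gives points $\omega_1,\dots,\omega_V$ such that the sets $B_A:=\{i:\omega_i\in A\}$ satisfy
$$|B_A|/V\ge(1-\gamma\eta)P(A)\qquad(A\in\mathcal A).\tag{8}$$
The class $\mathcal B$ of these sets has VC dimension at most $d$, and $|\mathcal B|\le e^{C\ell}$.

By Haussler's packing theorem [10], for $\rho\in(0,1]$ a subclass of $\mathcal B$ whose members pairwise differ in more than $\rho V$ elements has at most $e(d+1)(2e/\rho)^d$ members. Take a maximal such subclass $\mathcal D$ for $\rho:=p\ell^{-12}$. Then $|\mathcal D|\le C\ell^{12d}p^{-d}$, and to each $B\in\mathcal B$ we can assign $D_B\in\mathcal D$ with
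$$|B\triangle D_B|\le\rho V\le2\ell^{-6}\eta^{-2}.\tag{9}$$

*Step 2: partial rounding.* Let $x_i:=\nu/V\le1$ for $i=1,\dots,V$, and let $\eta_1:=(1-5\gamma)\eta$. Consider the constraints
$$y(D)\ge(1-\eta_1)x(D)\qquad(D\in\mathcal D),\tag{10}$$
$$y(B)-y(D_B)\ge x(B)-x(D_B)-t\qquad(B\in\mathcal B,\ B\ne D_B).\tag{11}$$
Write each of them in the form $a_j\cdot y\le b_j$, using the positive scale factor $-\ln(1-\eta_1)$ for (10) and $4t/|B\triangle D_B|$ for (11).

For (10), the usual Chernoff computation together with (6) and (8) gives
$$Z_j(x)\le e^{-x(D)\varphi(\eta_1)}\le e^{-(u-1)}.$$
For (11), Hoeffding's lemma together with (7) and (9) gives
$$Z_j(x)\le e^{-2t^2/|B\triangle D_B|}\le e^{-\ell^2}.$$
So, with $\alpha:=1-1/\ell$,
$$\sum_jZ_j(x)^\alpha\le C\ell^{12d}p^{-d}e^{-u}+1=\frac{C\ell^{-9}}{p\eta^2}+1\le C\ell^{-9}\nu+1.$$
By Lemma 3, some $y\in[0,1]^V$ with $\sum_iy_i=\nu$ satisfies (10) and (11) and has only $m\le\nu\ell^{-7}$ non-integer coordinates. Also, $x(D_B)\le x(B)+\rho\nu$ and $\eta\rho\nu\le t$. Adding (10) and (11), we therefore get
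$$y(B)\ge(1-\eta_1)x(B)-2t\qquad(B\in\mathcal B).\tag{12}$$

*Step 3: the remaining coordinates.* Let $\lambda:=\ell^2/t$, so that $\lambda\le\ell^4\eta$ by (7). Put $z_i:=y_i$ if $y_i$ is an integer. For the other $i$, let the $z_i$ be independent Poisson variables with means $(1+\lambda)y_i$.

Fix $B\in\mathcal B$, and let $s$ be the sum of the non-integer $y_i$ with $i\in B$. Since $(1+\lambda)(1-e^{-\lambda})\ge\lambda$,
$$\Pr\big(z(B)\le y(B)-t\big)\le\exp\big\{\lambda(s-t)-(1+\lambda)(1-e^{-\lambda})s\big\}\le e^{-\ell^2}.$$
The total $n:=\sum_iz_i$ has mean at most $\nu+\lambda m$ and variance at most $(1+\lambda)m\le\nu$. By Chebyshev's inequality and (7), with probability at least $3/4$,
$$n\le\nu+\lambda m+2\sqrt\nu\le\nu\big(1+\eta\ell^{-3}+2\eta\sqrt p\,\big)\le\nu(1+\gamma\eta).$$
Fix an outcome for which this holds and $z(B)>y(B)-t$ for all $B\in\mathcal B$.

Take the sample in which $\omega_i$ is repeated $z_i$ times. By (8), (12) and the inequality $t\le\gamma\eta\nu P(A)$, each $A\in\mathcal A$ satisfies
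$$z(B_A)\ge(1-\eta_1-4\gamma\eta)\,\nu P(A)=(1-\eta+\gamma\eta)\,\nu P(A)>(1-\eta)\,nP(A).$$
So the sample is adequate. Its size is at most $(1+\gamma)\nu$, which proves (1). ∎

Both lower bounds use the following design. Choose a prime $q$ with $1/\ell\le pq\le2/\ell$, and a set $E\subseteq\mathbb F_q$ of size $k\ge d$. Let $P$ be uniform on $\Omega:=E\times\mathbb F_q$. A *block* is the graph over $E$ of one of the $q^d$ polynomials of degree less than $d$. The blocks have two properties.

* **(a)** Two distinct blocks share at most $d-1$ points.
* **(b)** Let $c_i\ge0$ for $i\in\Omega$, and let $B$ be a uniformly random block. Then $\sum_{i\in B}c_i$ has mean $\frac1q\sum_ic_i$ and variance at most $\frac1q\sum_ic_i^2$.

Property (b) holds because two distinct points lie in $B$ either independently or never together.

For Theorem 1(ii), take $k=q$ and
$$\delta:=(1+\eta/\ell)\,pq\le4/\ell.$$
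For each block $B$, form a random set $A_B\subseteq B$ by keeping each point with probability $\delta$, independently for all points and all blocks.

**Lemma 4.** *Suppose that $u:=np\varphi(\eta)\le d\ell$. Let $w$ be a nonzero measure on $\Omega$ with at most $n$ atoms and with total mass at most $1+\eta/\ell$. Then, for at least half of the blocks $B$,*
$$\Pr\big(w(A_B)\le(1-\eta)p\big)\ge\ell^{-44}e^{-u}.$$

*Proof.* Let $a>0$ be the larger of $(1-\eta)p$ and half the mass of the smallest atom of $w$. Then $w(A_B)\le a$ implies $w(A_B)\le(1-\eta)p$.

For $t\ge0$ put $g(t):=-\ln(1-\delta+\delta e^{-t})$ and $\hat t:=\min(t,1)$. We have $\delta e^{-t}\le g'(t)\le2\delta e^{-t}$ and $g''=-g'(1-g')$. It follows that
$$tg'(t)\le g(t)\le2\delta\hat t,\qquad t^2g'(t)\le2\delta\hat t^{\,2},\qquad g(t)-tg'(t)\ge\frac{\delta\hat t^{\,2}}{4e}.\tag{13}$$
For $\theta\ge0$, let
$$t_i:=\theta w_i,\qquad \bar G:=\frac1q\sum_ig(t_i),\qquad \bar M:=\frac1q\sum_it_ig'(t_i).$$
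The continuous function $\theta\mapsto\theta a-\bar M$ vanishes at $0$ and tends to $\infty$. So we can choose $\theta>0$ with
$$\theta a-\bar M=10b,\qquad\text{where }b:=2\ln\ell.$$

*Comparison with equal weights.* Define $\eta'$ by $1-\eta'=(1-\eta)(1-2\eta/\ell)$, and let $r:=(1-\eta')\delta$. Then $\frac rq\sum_iw_i\le(1-\eta)p\le a$. Also,
$$\varphi(\eta')\le\varphi(\eta)+8\eta^2/\ell.$$
This is trivial for $\eta=1$, and otherwise it follows from $\varphi'(\eta')\le\eta'/(1-\eta')\le4\eta/(1-\eta)$. Next,
$$\sup_{t\ge0}\big(g(t)-rt\big)=r\ln\frac r\delta+(1-r)\ln\frac{1-r}{1-\delta}\le\frac{\delta\,\varphi(\eta')}{1-\delta},$$
where the inequality follows by comparing second derivatives in $r\in(0,\delta]$. At most $n$ of the $t_i$ are nonzero, and so
$$\bar G-\theta a\le\frac1q\sum_i\big(g(t_i)-rt_i\big)\le\frac{n\delta\,\varphi(\eta')}{q(1-\delta)}\le u+C.\tag{14}$$
By (13) and (14),
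$$H:=\frac\delta q\sum_i\hat t_i^{\,2}\le4e(\bar G-\bar M)\le C\ell.$$

*Typical blocks.* Put $G_B:=\sum_{i\in B}g(t_i)$ and $M_B:=\sum_{i\in B}t_ig'(t_i)$. By (b) and (13), over a random block these have means $\bar G$ and $\bar M$, and variances at most $4\delta H\le C$. The sum $\sum_{i\in B}t_i^2g'(t_i)$ has mean at most $2H$. The sum $\sum_{i\in B,\,t_i>b}t_ig'(t_i)$ has mean at most $2be^{-b}H=o(1)$. By the Chebyshev and Markov inequalities, at least half of the blocks therefore satisfy
$$G_B\le\bar G+b,\qquad|M_B-\bar M|\le b,\qquad\sum_{i\in B}t_i^2g'(t_i)\le\ell^2,\qquad\sum_{i\in B,\ t_i>b}t_ig'(t_i)\le1.$$
Fix such a block.

*Change of measure.* Under $\widetilde\Pr$, let each $i\in B$ be kept independently with probability $g'(t_i)$. The likelihood ratio is
$$\frac{d\Pr}{d\widetilde\Pr}=\exp\{\theta w(A_B)-G_B\}.$$
Write $\theta w(A_B)=T+T'$, where $T$ collects the terms with $t_i\le b$ and $T'$ the others. Under $\widetilde\Pr$ these are independent, and $T'=0$ with probability at least $1-1/b\ge1/2$. The mean of $T$ is within $2b$ of $\bar M$, and its standard deviation $\sigma$ is at most $\ell$.

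If $\sigma<4b$, then $T$ is within $8b$ of its mean with probability at least $3/4$. If $\sigma\ge4b$, use the Berry–Esseen inequality: the standardized distribution function of $T$ differs from the normal one by at most $b/\sigma$. Hence $T$ is within $4b$ of its mean with probability at least
$$0.68\cdot\frac{4b}\sigma-\frac{2b}\sigma\ge\frac1\ell.$$
In both cases,
$$\widetilde\Pr\big(\theta a-20b\le\theta w(A_B)\le\theta a\big)\ge\frac1{2\ell}.$$
In view of (14), it follows that
$$\Pr\big(w(A_B)\le a\big)\ge\frac1{2\ell}\exp\{\theta a-\bar G-21b\}\ge\ell^{-44}e^{-u}.\qquad∎$$

*Proof of Theorem 1(ii).* Let $\mathcal A$ consist of the sets $A_B$. If a set of $d+1$ points were shattered, then one member of $\mathcal A$ would contain all of them and another would contain exactly $d$ of them, contradicting (a). So the VC dimension of $\mathcal A$ is at most $d$.

Each $|A_B|$ is binomial with mean $(1+\eta/\ell)pq^2$. By the Chernoff bound and the condition $\eta^2\ge p\ell^6$,
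$$\Pr\big(P(A_B)<p\big)\le\exp\Big\{-\frac{pq^2\eta^2}{8\ell^2}\Big\}\le e^{-\ell^2/8}.$$
Hence, with probability $1-o(1)$,
$$P(A_B)\ge p\quad\text{for all blocks }B.\tag{15}$$

Let $n:=\lfloor(L-(d+47)\ln\ell)/(p\varphi(\eta))\rfloor$. We may assume that $n\ge1$. Note that $n\le2d\ell/(p\eta^2)$. Take any probability measure $Q$ with at most $n$ atoms, and round its masses up to multiples of $\eta/(\ell n)$. The resulting measure $w\ge Q$ satisfies the conditions of Lemma 4. The number of possible $w$ is at most
$$\big(q^2(\ell n/\eta+2)\big)^n\le\exp\{C\ell^2/(p\eta^2)\}.$$

The sets $A_B$ are independent. So, for each such $w$, Lemma 4 gives
$$\Pr\big(w(A_B)>(1-\eta)p\text{ for all }B\big)\le\exp\big\{-\tfrac12q^d\ell^{-44}e^{-np\varphi(\eta)}\big\}.\tag{16}$$
For our $n$, the right-hand side is at most $\exp\{-\ell^3/(2p\eta^2)\}$. By the union bound, some realization of $\mathcal A$ satisfies (15) and contains, for every $w$, a set $A$ with $w(A)\le(1-\eta)p$. For this class no $Q$ with at most $n$ atoms is adequate. This proves (2), with weights allowed.

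Finally, we verify the statement about iid samples made in Section 1. Take any $n\ge1$ with $np\varphi(\eta)\le d\ell-(d+46)\ln\ell$. For every fixed sample of size $n$, inequality (16) applies to $w=P_n$, and its right-hand side is at most $e^{-\ell^2/2}$. By Fubini's theorem, there is a class satisfying (15) for which an iid sample of size $n$ is adequate with probability at most $2e^{-\ell^2/2}$. ∎

*Proof of Proposition 2.*

*Upper bound.* Assume again that $P(A)\ge p$ for all $A\in\mathcal A$. The symmetric differences of members of $\mathcal A$ have at most $(m+1)^{2d}$ traces on $m$ points. By (4), they have a $(p/4)$-net $R$ with $|R|\le C\ell/p$.

Partition $\mathcal A$ into *cells* according to the trace on $R$. If $A$ and $A_0$ lie in the same cell, then $P(A\triangle A_0)<p/4$, and so $P(A\mid A_0)\ge3/4$. Applying (4) to $P(\cdot\mid A_0)$ shows that $C$ points suffice to meet all members of one cell.

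Let $n:=\lceil((d-1)\ell+d\ln\ell)/p\rceil$, and let $X_1,\dots,X_{2n}$ be iid with law $P$. Call a cell $\Gamma$ *bad* if one of its members avoids $X_1,\dots,X_n$. In that case let $p_*\ge p$ be the probability of the first such member, in some fixed order. Let $K_\Gamma$ be the number of distinct vectors $(1_A(X_i))_{i\le2n}$ with $A\in\Gamma$. Then
$$\sum_\Gamma K_\Gamma\le S(|R|+2n)\le C(\ell/p)^d.$$

By exchangeability, a given 0–1 vector with $j\ge n$ zeros is produced by $\Gamma$ with probability at least $\mathbb E\big[1_{\{\Gamma\text{ bad}\}}(1-p_*)^{j-n}p_*^{2n-j}\big]$. Summing over these vectors gives $\mathbb EK_\Gamma\ge\mathbb E\big[1_{\{\Gamma\text{ bad}\}}\psi(p_*)\big]$, where
$$\psi(s):=\frac{\Pr(\mathrm{Bin}(2n,1-s)\ge n)}{(1-s)^n}=\sum_{i=n}^{2n}\binom{i-1}{n-1}s^{i-n}.$$
The function $\psi$ is increasing. Since $2n(1-p)\ge n$, the binomial bound of [17] gives $\psi(p)\ge e^{pn}/4$. So the expected number of bad cells is at most
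$$C(\ell/p)^de^{-pn}\le C/p.$$
Choose an outcome with at most this many bad cells, and add $C$ points to $X_1,\dots,X_n$ for each of them. The result is a $p$-net of size at most $n+C/p$.

*Lower bound.* Use the design with $k:=\lceil\ell^5\rceil$, and put
$$n:=\Big\lfloor\frac{(d-1)(\ell+\ln\ell)-(2d+2)\ln\ln\ell}p\Big\rfloor,\qquad\bar m:=\frac nq,\qquad\sigma:=\frac1{\bar m}\ln\frac{\ell^2}{\ln^2\ell}.$$
Then $\ell^2/4\le\bar m\le d\ell^2$. Let
$$k_1:=\lceil\sigma k\rceil,\qquad k_0:=\lceil pqk\rceil-dk_1,\qquad s:=\Big\lfloor\frac1{4d\sigma}\Big\rfloor,\qquad\kappa:=\frac{k_0}k.$$
We have $1/(2\ell)\le\kappa\le3/\ell$, $\ s\ge c\ell^2/\ln\ell$, and $k_0+dsk_1\le k$.

Order the points of each block uniformly at random, independently for different blocks. The first $k_0$ points form the *core* of the block. The next $dsk_1$ points form $d$ groups of $s$ disjoint *petals*, each of size $k_1$. Let $\mathcal A$ consist of all unions of the core of a block with one petal from each of its $d$ groups. Each such union has $\lceil pqk\rceil$ points, and hence probability at least $p$.

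The VC dimension of $\mathcal A$ is at most $d$. Indeed, a shattered set $U$ of $d+1$ points would lie in a member of $\mathcal A$ coming from some block $B$. By (a), each trace $U\setminus\{i\}$ with $i\in U$ would have to come from $B$ too. So $U$ would contain no point of the core, and no two points of the same petal. This allows only $d$ points.

Fix $T\subseteq\Omega$ with $|T|=n$. Let $h(m)$ be the probability that a block containing $m$ points of $T$ yields a member of $\mathcal A$ disjoint from $T$. Suppose first that $m\le m_*:=\bar m+2\ell$. The core misses $T$ with probability at least
$$\Big(1-\frac{k_0}{k-m}\Big)^m\ge ce^{-m\kappa}.$$
Given that it does, a fixed petal misses $T$ with probability at least
$$\Big(1-\frac{k_1}{k-k_0-m}\Big)^m\ge\frac12e^{-\bar m\sigma}=\frac{\ln^2\ell}{2\ell^2}.$$
So the number of petals missing $T$ in a given group has conditional mean at least $c\ln\ell$. Its conditional variance is at most that mean, because the events for two different petals are negatively correlated. By Chebyshev's inequality, each of the $d$ groups contains such a petal with conditional probability $1-o(1)$.

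Thus $h(m)\ge c(e^{-m\kappa}-e^{-m_*\kappa})$, and this inequality is trivial for $m>m_*$. The average of $|T\cap B|$ over the blocks is $\bar m$. Also, $(m_*-\bar m)\kappa\ge1$ and $\bar m\kappa\le pn+1-d\bar m\sigma$. Jensen's inequality now gives
$$\sum_Bh(|T\cap B|)\ge cq^de^{-\bar m\kappa}\ge c\,(p\ell)^{-d}\Big(\frac{\ell^2}{\ln^2\ell}\Big)^de^{-pn}\ge c\,\frac{\ell\ln^2\ell}p.$$

Since the blocks are independent, $T$ is a $p$-net with probability at most $\exp\{-c\,\ell\ln^2\ell/p\}$. The number of choices of $T$ is
$$\binom{kq}n\le(ek)^n\le\exp\{C\ell\ln\ell/p\}.$$
So some realization of $\mathcal A$ has no $p$-net of size at most $n$, which proves the lower bound. ∎

## References

1. N. Alon, Blocking partial designs and block-compatible sequences, manuscript.
2. M. Anthony, J. Shawe-Taylor, A result of Vapnik with applications, *Discrete Appl. Math.* 47 (1993), 207–217.
3. N. Bansal, On a generalization of iterated and randomized rounding, *Proc. STOC 2019*.
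4. B. Chazelle, J. Friedman, A deterministic view of random sampling and its use in geometry, *Combinatorica* 10 (1990), 229–249.
5. K. L. Clarkson, K. Varadarajan, Improved approximation algorithms for geometric set cover, *Discrete Comput. Geom.* 37 (2007), 43–58.
6. C. Cortes, S. Greenberg, M. Mohri, Relative deviation learning bounds and generalization with unbounded loss functions, arXiv:1310.5796.
7. E. Ezra, A size-sensitive discrepancy bound for set systems of bounded primal shatter dimension, *SIAM J. Comput.* 45 (2016), 84–101.
8. S. Greenberg, M. Mohri, Tight lower bound on the probability of a binomial exceeding its expectation, *Statist. Probab. Lett.* 86 (2014), 91–98.
9. S. Har-Peled, M. Sharir, Relative $(p,\varepsilon)$-approximations in geometry, *Discrete Comput. Geom.* 45 (2011), 462–496.
10. D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995), 217–232.
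11. D. Haussler, E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987), 127–151.
12. J. Komlós, J. Pach, G. Woeginger, Almost tight bounds for ε-nets, *Discrete Comput. Geom.* 7 (1992), 163–173.
13. J.-S. Leboeuf, F. LeBlanc, M. Marchand, Improving generalization bounds for VC classes using the hypergeometric tail inversion, arXiv:2111.00062.
14. A. Levy, H. Ramadas, T. Rothvoss, Deterministic discrepancy minimization via the multiplicative weight update method, *Proc. IPCO 2017*.
15. Y. Li, P. M. Long, A. Srinivasan, Improved bounds on the sample complexity of learning, *J. Comput. System Sci.* 62 (2001), 516–527.
16. J. Matoušek, Tight upper bounds for the discrepancy of half-spaces, *Discrete Comput. Geom.* 13 (1995), 593–601.
17. I. Pinelis, Best lower bound on the probability of a binomial exceeding its expectation, arXiv:2108.04916.
18. F. Portier, A uniform relative deviation inequality for VC-subgraph classes, arXiv:2607.11719.
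19. J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* 289 (1985), 679–706.
20. V. N. Vapnik, *Statistical Learning Theory*, Wiley, New York, 1998.
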